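# A Sharp Width Threshold for Function-Space Regularization under the Analytic Neural Tangent Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2022) regularize a neural network with the penalty $f(\mathbf X)^\top\Theta_{ntk}(\mathbf X,\mathbf X)^{-1}f(\mathbf X)$, where $\Theta_{ntk}$ is the analytic Neural Tangent Kernel (NTK), and state that wide networks then match kernel ridge regression. We determine how wide they must be. We consider bias-free ReLU networks with a fixed number $L\ge2$ of hidden layers, squared loss, and $N$ inputs drawn uniformly from the unit sphere in a fixed dimension $d\ge4$. For a fixed penalty coefficient, the critical width is
$$N^{\frac{d}{4L(d-1)}},$$
with no logarithmic factor. At widths of smaller order, minimizers converge to *linear* ridge regression, whatever the target. At widths of larger order, they match kernel ridge regression on the training set, and also at test points if the width is $o(\sqrt N/\log N)$. The collapse follows from a Poincaré-type inequality that holds for all weights and whose constant we determine up to a constant factor. In particular, the polylogarithmic width condition printed in Theorem 1 of Chen et al. is insufficient.

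## 1. Introduction

A function-space regularizer penalizes the function that a network computes instead of its weights. Chen et al. (2022) use the smallest norm, in the reproducing kernel Hilbert space (RKHS) of the NTK, of a function that agrees with the network on the training inputs. Their Theorem 1 states that the minimizer of the penalized objective is close to the kernel ridge regression solution. For fixed accuracy, confidence and penalty coefficient, the width it asks for is polylogarithmic in the sample size.

A ReLU network has kinks, however, and in dimension $d\ge4$ the functions in this RKHS cannot have any. The penalty is finite only because a finite sample has finite resolution. More data resolve the kinks better and make them more expensive. A network of a given size must eventually pay a large penalty or give up its nonlinearity.

We find where this happens. Classical lower bounds for ReLU approximation do not decide the question, because they compare a network with a fixed smooth function on an entire domain. Here the comparison takes place only at random points, the comparison function has $N$ free parameters and depends on the sample, and the weights are unbounded.

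**Contributions.** For bias-free ReLU networks of fixed depth $L\ge2$ and uniform inputs on the sphere in fixed dimension $d\ge4$, we determine how far from linear a network with a given penalty can be (Theorem 1). We deduce the width at which minimizers pass from linear regression to kernel ridge regression, for fixed penalty coefficients and for coefficients that vanish more slowly than $1/N$ (Theorem 2). We also give a quadratic target for which, below this width, every stationary point predicts zero in the limit (Proposition 3). All results concern the analytic-kernel, full-sample objective for which Chen et al. state their theorems.

## 2. Preliminaries

Fix $d\ge4$ and $L\ge2$, and let $\mu$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$. The pairs $(x_i,y_i)_{i\le N}$ are independent copies of a pair $(x,y)$ with $x\sim\mu$ and $\mathbb Ey^2<\infty$. We write $\mathbf X=(x_i)$, $\mathbf y=(y_i)$, $\|f\|_N^2=N^{-1}\sum_if(x_i)^2$, and $\|f\|$ for the $L_2(\mu)$ norm. A *linear* function has the form $x\mapsto a^\top x$. Unless indicated otherwise, constants $c,C>0$ depend only on $d$ and $L$.

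### 2.1. Networks and Their Kernel

With $\sigma(t)=\max(t,0)$, let $\mathcal F_m$ consist of the functions
$$f(x)=\mathbf W^{(L+1)}\sigma\big(\mathbf W^{(L)}\cdots\sigma(\mathbf W^{(1)}x)\big)$$
with $m$ units per hidden layer and arbitrary real weights. Normalization factors are absorbed into the weights.

Let $\Theta=\Theta_{ntk}$ be the analytic, or infinite-width, NTK of this architecture (Jacot et al., 2018), and let $\mathcal H$ be its RKHS. We use one fact about it.

**Theorem (Bietti and Bach, 2021; Chen and Xu, 2021; see also Haas et al., 2023)** *The integral operator of $\Theta$ on $L_2(\mu)$ acts on spherical harmonics of degree $k\ge0$ with eigenvalue $\lambda_k\asymp(1+k)^{-d}$. Hence $\mathcal H$ is the Sobolev space $H^{d/2}(\mathbb S)$, with an equivalent norm.*

### 2.2. The Penalty and Kernel Ridge Regression

The penalty and objective in Equations (9) and (11) of Chen et al. (2022) are
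$$\hat{\mathcal R}(f)=f(\mathbf X)^\top\Theta(\mathbf X,\mathbf X)^{-1}f(\mathbf X)=\min\{\|g\|_{\mathcal H}^2:\ g(\mathbf X)=f(\mathbf X)\},$$
$$\mathcal L(f)=\frac1N\sum_{i=1}^N(f(x_i)-y_i)^2+\zeta\hat{\mathcal R}(f).$$
We write $\hat{\mathcal R}_{\mathbf X}$ when the point set matters. The objective is quadratic in $f(\mathbf X)$ and is minimized by the kernel ridge regression solution
$$f_\infty=\Theta(\cdot,\mathbf X)(\Theta(\mathbf X,\mathbf X)+\zeta N\mathbf I)^{-1}\mathbf y.$$
Consequently,
$$\mathcal L(f)-\mathcal L(f_\infty)\ge\|f-f_\infty\|_N^2.\tag{1}$$

## 3. The Critical Width for Function-Space Regularization

The most nonlinearity that a network can have per unit of penalty is
$$\Gamma_{N,m}=\sup_{f\in\mathcal F_m,\ f(\mathbf X)\ne0}\ \frac{\min_{\ell\text{ linear}}\|f-\ell\|_N^2}{\hat{\mathcal R}(f)}.$$
It is governed by the parameter
$$\omega=m^{4L/d}N^{-1/(d-1)}.$$

**Theorem 1** *Let $d\ge4$ and $L\ge2$. There are constants $C,m_0$ with the following property. For each $\delta\in(0,1)$ there are $c_\delta>0$ and $N_\delta$ such that, for $N\ge N_\delta$ and $m\ge m_0$, with probability at least $1-\delta$ over the uniform inputs,*
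$$c_\delta\min(1,\omega)^{d-3}\ \le\ \Gamma_{N,m}\ \le\ C\min(1,\omega)^{d-3}.$$
*The upper bound holds for every $m\ge1$.*

**Proof** See Appendices 2.1 and 2.2. ■

Thus every network, however it was trained, satisfies
$$\min_{\ell\text{ linear}}\|f-\ell\|_N^2\le C\,\frac{\omega^{d-3}}{\zeta}\,\mathcal L(f).\tag{2}$$
The ratio $\omega^{d-3}/\zeta$ equals $(m/m^*)^{4L(d-3)/d}$, where
$$m^*=\Big(N^{\frac1{d-1}}\,\zeta^{\frac1{d-3}}\Big)^{\frac d{4L}}.$$

The next theorem shows that $m^*$ is the critical width. We say that $f_N-g_N\to0$ *at test points* if $\int\min(|f_N-g_N|,1)\,d\mu\to0$ in probability. The truncation is there because weights are unbounded and $\mathcal L$ sees only the sample.

**Theorem 2** *In the setting of Section 2, let $m=m_N\ge2$ and $\zeta=\zeta_N>0$, with $\zeta_N\to\zeta_0\in[0,\infty)$ and $N\zeta_N\to\infty$. Let $\hat f\in\mathcal F_m$ satisfy $\mathcal L(\hat f)\le\inf_{\mathcal F_m}\mathcal L+o_P(1)$.*

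*(a) If $m/m^*\to0$, then $\|\hat f-\ell^*\|_N\to0$ in probability and $\hat f-\ell^*\to0$ at test points, where*
$$\ell^*(x')=\frac{\lambda_1 d}{\lambda_1+\zeta_0}\,\mathbb E[yx]^\top x'.$$

*(b) If $m\to\infty$ and $m/m^*\to\infty$, then $\|\hat f-f_\infty\|_N\to0$ in probability. If also $m=o(\sqrt N/\log N)$, then $\hat f-f_\infty\to0$ at test points.*

**Proof** See Appendix 2.3. ■

Since $m^*=O(N^{1/6})$, the test-point statements cover both sides of the threshold.

### 3.1. Origin of the Exponent

The following heuristic guides the proofs. The sample resolves distances down to $h=N^{-1/(d-1)}$. Rounding a kink over a strip of width $w$ gives a function with squared RKHS norm about $w^{3-d}$. A network can place about $m^L$ linear pieces across the strip, which leaves a squared $L_2$ error of $w^3m^{-4L}$. The penalty multiplies this error by $h^{-d}$. The total cost is
$$w^{3-d}+w^3m^{-4L}h^{-d},$$
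and the two terms balance at $w=\omega$.

The main work is to show that no network does better. We write the penalty as a sum of sequential prediction errors. This shows that a fixed function is close to a smooth one if its penalty is small with even exponentially small probability. Averaging several interpolants removes the logarithm that gaps in a random sample would otherwise cause. A one-dimensional inequality then handles every possible placement of the kinks.

## 4. Related Work

**Function-Space Regularization.** Chen et al. (2022) introduced the objective studied here, following the norm penalties of Benjamin et al. (2019) and Bietti et al. (2019). Cinquin et al. (2024) use the same quadratic form with general Gaussian process priors. Their main text assumes, to simplify notation, that the networks lie in the RKHS. Theorem 1 quantifies what happens for ReLU networks and their own NTK, where this inclusion fails. We know of no earlier lower bound on the width required by this penalty.

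**Width and the Kernel Regime.** Arora et al. (2019) show that polynomially wide networks match kernel regression. Hu et al. (2020) obtain kernel ridge regression by penalizing the distance to initialization. For random features with a penalty on the coefficients, the number of features needed is controlled by the ridge parameter (Rudi and Rosasco, 2017). For the function-space penalty, the width must grow with $N$ even when the ridge parameter and the accuracy are fixed. Memorization results fit arbitrary values, including $f_\infty(\mathbf X)$, at width of order $\sqrt N$ when biases are allowed (Yun et al., 2019). Our threshold is polynomially smaller.

**Approximation by ReLU Networks.** Counting linear pieces along lines (Telgarsky, 2016) gives lower bounds of order $m^{-2L}$ for a fixed smooth nonlinear function (Yarotsky, 2017; Safran and Shamir, 2017; Petersen and Voigtlaender, 2018). These are the closest precedents for the upper bound in Theorem 1, and we use the same count. Our construction builds on the digit-by-digit approximation of polynomials in Yarotsky (2017) and Lu et al. (2021).

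**Kernel Methods.** Bounding an interpolation norm with disjoint bumps is a device from the study of overfitting (Rakhlin and Zhai, 2019; Haas et al., 2023). The sequential decomposition of the norm is the classical Newton-basis expansion (Müller and Schaback, 2009). Worst-case $L_2$ recovery in $H^s$ from independent points loses a logarithm (Krieg and Sonnleitner, 2020). Lemma 2 avoids that loss by fixing the function before sampling and allowing a small exceptional set.

## 5. Examples

### 5.1. A Quadratic Target

**Proposition 3** *Let $y=x^{(1)}x^{(2)}$ be the product of the first two coordinates. Fix $\zeta>0$ and let $m=o(N^{d/(4L(d-1))})$. Every sequence $f_N\in\mathcal F_m$ with $\mathcal L(f_N)\le\mathcal L(0)$ tends to zero at test points. This includes all networks at which the gradient of $\mathcal L$ in the output layer vanishes. In contrast, $f_\infty$ converges uniformly, in probability, to $\frac{\lambda_2}{\lambda_2+\zeta}x^{(1)}x^{(2)}$.*

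**Proof** See Appendix 2.3. ■

The width condition printed in Theorem 1 of Chen et al. (2022) allows $m=\mathrm{polylog}(N)$ in this example. Integrating its conclusion over test points contradicts Proposition 3, whether the trained network is read as a global minimizer or as a stationary point reached by training. The theorem of Arora et al. (2019) that they adapt has a polynomial dependence on $N$. Some such dependence must be retained.

### 5.2. A Statistically Tuned Coefficient

The usual minimax tuning for targets in $\mathcal H$ is $\zeta=N^{-d/(2d-1)}$. It gives
$$m^*=N^{\gamma},\qquad \gamma=\frac{d\,(d^2-6d+3)}{4L(d-1)(2d-1)(d-3)},$$
and $\gamma>0$ when $d\ge6$. In these dimensions, Theorem 2(a) shows that minimizers of width $o(N^\gamma)$ are inconsistent for every nonlinear regression function.

## 6. Conclusion

For fixed depth $L\ge2$ and uniform spherical inputs in fixed dimension $d\ge4$, the analytic NTK penalty has a critical width. Minimizers become linear below it and reproduce kernel ridge regression on the sample above it.

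Inequality (2) applies to every training method. Theorem 2(b) concerns approximate global minimizers, and we do not show that gradient descent finds them near $m^*$. The results are asymptotic in $N$ and do not cover the empirical kernel with small context sets that Chen et al. use in their experiments.

# Supplementary Material

## 1. Facts about the Kernel and the Network Class

Throughout, $N$ is sufficiently large and
$$n=d-1,\qquad s=d/2\ge2,\qquad h=N^{-1/n},\qquad\text{so that } h^{2s}=h^d=h/N.$$
Distances on $\mathbb S$ are geodesic. Since $s=n/2+1/2$, the Sobolev embedding $H^s\subset C^{0,1/2}$ gives
$$\|g\|_\infty\le C\|g\|_{\mathcal H},\qquad\|\Theta(x,\cdot)-\Theta(x',\cdot)\|_{\mathcal H}^2\le C\operatorname{dist}(x,x').\tag{3}$$
In particular, $\max_i f(x_i)^2\le C\hat{\mathcal R}(f)$. Also, $\hat{\mathcal R}^{1/2}$ is a seminorm that cannot increase when points are removed.

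**Charts.** For a function $u$ on $\mathbb S$ and $z\in\mathbb R^n$, put $u^\flat(z)=|(z,1)|\,u\big((z,1)/|(z,1)|\big)$. Linear functions correspond to affine ones, and $f^\flat(z)=f(z,1)$ for $f\in\mathcal F_m$. For a compactly supported $G$ on $\mathbb R^n$, put
$$G^\sharp(x)=x^{(d)}G\big(x^{(1)}/x^{(d)},\dots,x^{(n)}/x^{(d)}\big)\quad\text{if }x^{(d)}>0,$$
and $G^\sharp(x)=0$ otherwise. Placing $\pm1$ in any coordinate gives $2d$ such charts, and their images of $(-2,2)^n$ cover $\mathbb S$. On any fixed bounded region, these maps change $L_2$ and Sobolev norms by bounded factors.

**Patterns.** Let $[f]$ be $f$ clipped to $[-N,N]$ and rounded down to a multiple of $N^{-2}$. ReLU networks of fixed depth with $W$ weights have pseudodimension $O(W\log W)$ (Bartlett et al., 2019). The value of $[f]$ at a point is determined by comparisons with at most $3N^3$ thresholds. By Sauer's lemma, for $m\le N$ the functions $[f]$, $f\in\mathcal F_m$, have at most
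$$e^V\text{ restrictions to any set of }2N\text{ points},\qquad V=\lceil Cm^2\log^2N\rceil.\tag{4}$$
We call these restrictions *patterns*.

**Lemma 1** *Let $r_i$ be the distance from $x_i$ to the nearest other sample point. Every function $e$ satisfies $\hat{\mathcal R}(e)\le C\sum_ie(x_i)^2/r_i$. If $e$ does not depend on the sample, then $\mathbb E\hat{\mathcal R}(e)\le Ch^{-d}\|e\|^2$.*

**Proof** Interpolate $e$ by smooth bumps of height $e(x_i)$ and radius $r_i/4$. By scaling, their squared norms are at most $Ce(x_i)^2r_i^{n-2s}=Ce(x_i)^2/r_i$. The supports are disjoint, so the integer-order parts of the squared norm add. In the fractional (Slobodeckij) seminorm, at most two bumps contribute to any pair of points, which costs a factor of two.

Next, $\Pr(r_i<t\mid x_i)\le CNt^n$. Integrating gives $\mathbb E[r_i^{-1}\mid x_i]\le C/h$, and $N/h=h^{-d}$. ■

## 2. Proofs and Derivations

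### 2.1. Upper Bound on Nonlinearity

We first pass from the sample to the whole sphere.

**Lemma 2** *Let $f$ be a fixed measurable function, $k\ge1$ an integer, and $N/2\le N'\le N$. Suppose that a uniform sample of size $N'$ satisfies $\hat{\mathcal R}(f)\le1$ with probability at least $e^{-k}$. Then there are $u\in\mathcal H$ and $E\subset\mathbb S$ with*
$$\|u\|_{\mathcal H}\le1,\qquad\mu(E)\le\frac{Ck\log^nN}N,\qquad\int_{\mathbb S\setminus E}(f-u)^2d\mu\le Ch^{2s}.\tag{5}$$

**Proof** *Step 1: one interpolant.* Let $g_j$ be the minimum-norm interpolant of $f$ on $x_1,\dots,x_j$, with $g_0=0$. Let $v_j(x)$ be the squared $\mathcal H$-distance from $\Theta(x,\cdot)$ to the span of $\Theta(x_i,\cdot)$, $i\le j$. It is positive off these points. Gram–Schmidt orthogonalization gives
$$\hat{\mathcal R}(f)=\sum_{j=0}^{N'-1}\frac{(f-g_j)^2(x_{j+1})}{v_j(x_{j+1})}.$$
Put $\psi_j=\min\{1,k(f-g_j)^2/v_j\}$ and $b_j=\int\psi_jd\mu$. Since $e^{-t}\le1-t/2$ on $[0,1]$, successive conditioning yields
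$$\mathbb E\exp\Big(\tfrac12\sum_jb_j-\sum_j\psi_j(x_{j+1})\Big)\le1.$$
If $\hat{\mathcal R}(f)\le1$, then $\sum_j\psi_j(x_{j+1})\le k$. By Markov's inequality, the event
$$\mathcal D=\Big\{\hat{\mathcal R}(f)\le1,\ \sum_jb_j\le6k\Big\}$$
has probability at least $e^{-k}-e^{-2k}\ge e^{-2k}$.

On $\mathcal D$, some $j\ge N/4$ has $b_j\le Ck/N$. Let $D(x)$ be the distance from $x$ to the first $\lceil N/4\rceil$ sample points. By (3), $v_j\le CD$. Hence $g=g_j$ and $E_0=\{\psi_j=1\}$ satisfy
$$\|g\|_{\mathcal H}\le1,\qquad\mu(E_0)\le\frac{Ck}N,\qquad\int_{\mathbb S\setminus E_0}\frac{(f-g)^2}{D}\,d\mu\le\frac CN.\tag{6}$$

*Step 2: samples with few common gaps.* Let $0<R\le1$, and let $z_1,\dots,z_r$ be more than $2R$ apart. For $t_i\in[0,R]$, the caps of radii $t_i$ around these points are disjoint. Therefore
$$\Pr\big(D(z_i)\ge t_i\text{ for all }i\big)\le\exp\Big(-c\sum_i(t_i/h)^n\Big).$$
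Summing over the integer parts of $\min(D(z_i),R)/h$ gives
$$\mathbb E\exp\Big(\sum_i\min(D(z_i),R)/h\Big)\le C_0^r,\qquad C_0=\sum_{j\ge0}e^{j+1-cj^n}.\tag{7}$$

Take $M=\lceil\log N\rceil$ independent samples, with distance functions $D_1,\dots,D_M$. Set $K=3+\log C_0$, $R=KMh$ and $r=2k+1$. Fix an $h$-net of $\mathbb S$ with at most $CN\le e^{2M}$ points. Call a net point $z$ *bad* if $\sum_aD_a(z)\ge R$. A bad point also satisfies $\sum_a\min(D_a(z),R)\ge R$.

By (7) and a union bound, the probability that there are $r$ bad points pairwise more than $2R$ apart is at most
$$e^{2Mr}C_0^{Mr}e^{-KMr}=e^{-Mr}<e^{-2kM}.$$
All $M$ samples lie in $\mathcal D$ with probability at least $e^{-2kM}$. We can therefore fix $M$ samples in $\mathcal D$ that have no such family of bad points. Each $D_a$ is 1-Lipschitz, so the set $E'=\{\sum_aD_a>(K+1)Mh\}$ is covered by $2k$ caps of radius $2R+h$.

*Step 3: averaging.* Let $g^a,E_a$ be given by (6) for these samples. Put $u=M^{-1}\sum_ag^a$ and $E=E'\cup\bigcup_aE_a$. The first two bounds in (5) follow. Off $E$, the Cauchy–Schwarz inequality gives
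$$(f-u)^2\le\Big(\frac1M\sum_aD_a\Big)\Big(\frac1M\sum_a\frac{(f-g^a)^2}{D_a}\Big).$$
The first factor is at most $(K+1)h$, and the second has integral at most $C/N$ over $\mathbb S\setminus E$. ■

The next lemma allows the knots of a piecewise affine function to cluster in any way.

**Lemma 3** *Let $f:\mathbb R\to\mathbb R$ be continuous and piecewise affine with at most $p\ge1$ knots, and suppose $w:=hp^{2/s}\le1/8$. Let $u\in H^s(\mathbb R)$, $T\ge1$, and $E\subset\mathbb R$ with $|E|\le h/4$. Put*
$$A^2=\|u\|_{H^s(\mathbb R)}^2+h^{-2s}\|f-u\|^2_{L_2([-T-1,T+1]\setminus E)}.$$
*Then $\inf_{\ell\text{ affine}}\|u-\ell\|_{L_2[-T,T]}\le C_T\,w^{s-3/2}A$.*

**Proof** Put $e=u-f$. For an interval $I\subset[-T-1,T+1]$, let $|u|_{s,I}$ be the Sobolev seminorm of order $s$, and set
$$a(I)^2=|u|_{s,I}^2+h^{-2s}\|e\|_{L_2(I\setminus E)}^2.$$
If a family of intervals covers each point at most twice, then $\sum a(I)^2\le CA^2$.

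By the Bramble–Hilbert lemma (Dupont and Scott, 1980), there is a polynomial $P=P_I$ of degree less than $s$ with
$$\|(u-P)^{(j)}\|_{L_2(I)}\le C|I|^{s-j}|u|_{s,I},\qquad j=0,1,2.\tag{8}$$
For polynomials $Q$ of bounded degree we use Markov's inequality, $\|Q'\|_{L_2(I)}\le C|I|^{-1}\|Q\|_{L_2(I)}$. We also use Remez's inequality, $\|Q\|_{L_2(I)}\le C\|Q\|_{L_2(G)}$ for $G\subset I$ with $|G|\ge|I|/2$.

*Intervals without knots.* Suppose that $|I|=h/2$ and $I$ contains no knot. Apply both polynomial inequalities to $P-f$, with $G=I\setminus E$. Together with (8), this gives
$$\|e\|_{L_2(I)}+h\|e'\|_{L_2(I)}\le Ch^sa(I).\tag{9}$$

*Intervals with knots.* Suppose that $|I|=4hq^{2/s}$ and $I$ contains $q\ge1$ knots. We claim that
$$\|u''\|_{L_1(I)}\le C|I|^{s-3/2}a(I).\tag{10}$$
Put $t=|I|/(16q)$, so that $t^2|I|^{s-2}=4^sh^s/256$. Define
$$\Delta_t\phi(z)=\phi(z+t)-2\phi(z)+\phi(z-t).$$
For $\phi\in H^2$ this equals $\int_{-t}^t(t-|\tau|)\phi''(z+\tau)d\tau$.

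Let $G$ consist of the $z$ such that $[z-t,z+t]$ lies in $I$ and contains no knot, and $z,z\pm t\notin E$. Then $|G|\ge|I|-2t-2qt-3|E|\ge|I|/2$. On $G$ we have $\Delta_tf=0$, so $\Delta_tP=\Delta_t(P-u)+\Delta_te$. Hence
$$\|\Delta_tP\|_{L_2(G)}\le t^2\|(P-u)''\|_{L_2(I)}+4h^sa(I)\le Ct^2|I|^{s-2}a(I).$$
By Remez's inequality, $Q=t^{-2}\Delta_tP$ satisfies $\|Q\|_{L_2(I)}\le C|I|^{s-2}a(I)$.

Inverting the finite expansion $Q=P''+t^2P^{(4)}/12+\cdots$ expresses $P''$ as a fixed linear combination of the polynomials $t^{2j}Q^{(2j)}$. Markov's inequality therefore gives the same bound for $P''$, and (8) gives it for $u''$. The Cauchy–Schwarz inequality proves (10).

*Covering the knots.* Let $Z$ be the set of knots in $[-T-\frac12,T+\frac12]$. For $z\in Z$, take the least integer $q\ge1$ such that $[z-2hq^{2/s},z+2hq^{2/s}]$ contains at most $q$ knots. Then $q\le p$, and by minimality this interval contains exactly $q$ knots.

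Choose a minimal subfamily of these intervals with the same union $U$. It covers each point at most twice, so its knot counts satisfy $\sum q_I\le2p$. The set $U$ contains the $2h$-neighborhood of $Z$. Since $4-6/s\ge1$, (10) gives
$$\int_U|u''|\le Ch^{s-3/2}\Big(\sum_Iq_I^{4-6/s}\Big)^{1/2}A\le Ch^{s-3/2}p^{2-3/s}A=Cw^{s-3/2}A.\tag{11}$$

*Gluing.* Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\chi^{(j)}|\le Ch^{-j}$ for $j\le2$, equal to one within distance $h$ of $Z$ and zero beyond distance $2h$. The function $v=f+\chi e$ equals $u$ near each point of $Z$. Thus $v\in H^2(-T,T)$, and
$$v''=\chi u''+2\chi'e'+\chi''e,\qquad u-v=(1-\chi)e.$$
Cover $[-T,T]\cap\{\operatorname{dist}(\cdot,Z)\ge h\}$ by the intervals of a grid of mesh $h/2$ that meet it. None contains a knot, and at most $Cp$ meet the support of $\chi'$. By (9),
$$\|u-v\|_{L_2[-T,T]}\le Ch^sA,\qquad\|2\chi'e'+\chi''e\|_{L_1[-T,T]}\le C\sqrt p\,h^{s-3/2}A.$$
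Both bounds are at most $Cw^{s-3/2}A$. With (11), we obtain $\|v''\|_{L_1[-T,T]}\le Cw^{s-3/2}A$. Take $\ell$ to be the tangent to $v$ at zero. ■

**Lemma 4** *Suppose that $f\in\mathcal F_m$, $\|u\|_{\mathcal H}\le1$ and $\int_{\mathbb S\setminus E}(f-u)^2d\mu\le Ch^{2s}$. Then some linear $\ell$ with $\|\ell\|_\infty\le C$ satisfies*
$$\|u-\ell\|^2\le C\varepsilon^2,\qquad\varepsilon^2:=\omega^{d-3}+\mu(E)/h.$$

**Proof** Along a line, each layer splits an affine piece into at most $m+1$ pieces. So $f^\flat$ has at most $p=(m+1)^L$ knots on every line, and $hp^{2/s}\asymp\omega$. If $hp^{2/s}>1/8$, take $\ell=0$.

Otherwise fix a chart, and put $\Omega=[-2,2]^n$ and $T=2\sqrt n$. Multiply $u^\flat$ by a smooth cutoff equal to one on the ball of radius $2T+1$. The result $U$ has bounded $H^s(\mathbb R^n)$ norm and bounded supremum norm. For a unit vector $\tau$, define the seminorm
$$\delta_\tau(U)^2=\int_{z\perp\tau}\ \inf_{\ell\text{ affine}}\|U-\ell\|^2_{L_2(\Omega\cap(z+\mathbb R\tau))}\,dz.$$

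Consider the segments $z+[-T-1,T+1]\tau$ with $z\perp\tau$ and $|z|\le T$. Those that meet the preimage of $E$ in length more than $h/4$ have $z$-measure at most $C\mu(E)/h$. On these we use the supremum bound. On the others we use Lemma 3, whose quantities $A_z$ satisfy $\int A_z^2dz\le C$ by the theorems of Fubini and Plancherel. Since $2s-3=d-3$, we obtain $\delta_\tau(U)\le C\varepsilon$ for every $\tau$.

Let $\Pi_i$ be the orthogonal projection in $L_2(\Omega)$ onto functions affine in the $i$th coordinate. Then $P=\Pi_1\cdots\Pi_nU$ is a multi-affine polynomial, and $\|U-P\|_{L_2(\Omega)}\le\sum_i\delta_{e_i}(U)\le C\varepsilon$. Hence $\delta_\tau(P)\le C\varepsilon$ for every $\tau$.

On multi-affine polynomials, the seminorm $\sum_{i<j}\delta_{(e_i+e_j)/\sqrt2}$ vanishes exactly when all mixed derivatives $\partial_i\partial_j$ vanish, that is, on affine functions. By finite dimensionality, $P$ and hence $U$ are within $C\varepsilon$ of an affine function in $L_2(\Omega)$.

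Each chart thus supplies a linear approximation of $u$. Two of these are within $C\varepsilon$ of each other on an open overlap, and therefore on all of $\mathbb S$. The overlap graph is connected, so one of them works in every chart. Finally, we may take $\ell$ to be the $L_2(\mu)$ projection of $u$ onto linear functions, which is bounded. ■

**Proof of the upper bound in Theorem 1** By (3), $\Gamma_{N,m}\le C$. We may therefore assume $\omega\le1$, which gives $m^2\le m^L\le N^{d/(4n)}\le N^{1/3}$. With $V$ as in (4), put $k=\lceil7V\log N\rceil$. Since $4L(d-3)/d\ge2$, we have $\omega^{d-3}\ge m^2h^{n-2}$, and so
$$\frac{k\log^nN}{Nh}\le Cm^2h^{n-1}\log^{n+3}N\le C\omega^{d-3}.\tag{12}$$

*Reduction to a finite class.* We use the usual ghost-sample argument. Let $\mathbf X'$ be an independent copy of $\mathbf X$, and condition on the unordered pairs $\{x_i,x_i'\}$. If two patterns disagree at more than $4V$ of the $2N$ points, the probability that all their disagreements fall in $\mathbf X$ is at most $2^{-4V}$. There are at most $e^{2V}$ pairs of patterns, so the total probability is at most $2^{-V}$.

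Fix a realization of $\mathbf X'$ for which the conditional probability is at most $2^{-V}$, and choose one network for each pattern on it. This gives a deterministic set $\mathcal G\subset\mathcal F_m$ with $|\mathcal G|\le e^V$.

Call $f'\in\mathcal G$ *regular* if it admits $u,E$ as in (5). Lemma 4 and (12) then supply a bounded linear $\ell_{f'}$ such that $\phi_{f'}=\min\{(f'-\ell_{f'})^2,1\}$ has integral at most $C\omega^{d-3}$.

With probability $1-o(1)$, uniformly in $m$, the following four statements hold.

1. For every $f\in\mathcal F_m$ there is $f'\in\mathcal G$ with $[f]=[f']$ at all but $4V$ sample points. This is the property just established.
2. All sample points are at least $1/N$ apart. The failure probability is at most $CN^{2-n}$.
3. If $f'\in\mathcal G$ has penalty at most one after the removal of at most $4V$ points, then $f'$ is regular. By Lemma 2 and a union bound over $f'$ and the removed indices, the failure probability is at most $e^V(N+1)^{4V}e^{-k}$.
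4. Every regular $f'$ satisfies $\sum_i\phi_{f'}(x_i)\le2N\int\phi_{f'}d\mu+2V$. Since $e^t\le1+2t$ on $[0,1]$, the failure probability is at most $e^Ve^{-2V}$.

*Conclusion.* Let $f\in\mathcal F_m$ be rescaled so that $\hat{\mathcal R}(f)=1/4$. Then $|f|\le C$ on the sample. Take $f'$ from statement 1, and let $\mathbf X_0$ be the sample points at which $[f]=[f']$. At these points, $|f-f'|\le N^{-2}$.

Lemma 1 and statement 2 give $\hat{\mathcal R}_{\mathbf X_0}(f-f')\le CN^{-2}\le1/4$. Hence $\hat{\mathcal R}_{\mathbf X_0}(f')\le1$, and $f'$ is regular by statement 3. Both $f$ and $\ell_{f'}$ are bounded on the sample, so statement 4 and (12) give
$$\|f-\ell_{f'}\|_N^2\le C\big(\omega^{d-3}+V/N+N^{-4}\big)\le C\omega^{d-3}.\qquad■$$

### 2.2. A Matching Construction

Call a measurable function on $\mathbb S$ *$m$-realizable* if on every finite set it agrees with some member of $\mathcal F_m$. Such functions are admissible competitors for both $\Gamma_{N,m}$ and $\inf_{\mathcal F_m}\mathcal L$. Widths add when realizable functions are added.

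**Lemma 5** *Let $\Delta\subset\mathbb R^n$ be a nondegenerate closed simplex, $P$ a polynomial of degree at most $r$, and $b\ge1$ an integer. There is a function $G$ vanishing outside $\Delta$ such that $G^\sharp$ is $C_rb$-realizable and*
$$\|G-P\|_{L_2(\Delta)}\le C_rb^{-2L}\|P\|_{L_2(\Delta)}.$$
*If $P$ is affine, we can take $G=P\mathbf 1_\Delta$. The constant does not depend on $\Delta$.*

**Proof** For $t\in[0,1]$, write $a=\lfloor bt\rfloor/b$ and $\eta=t-a$. For $2\le j\le r$, the binomial formula reads
$$t^j=\alpha_j(t)+\sum_{i=2}^j\binom jib^{-i}\phi_{j,i}(t)^i,$$
where $\alpha_j(t)=a^j+ja^{j-1}\eta$ and $\phi_{j,i}(t)=a^{(j-i)/i}\,b\eta\in[0,1]$, with $0^0=1$. These functions are piecewise affine with $b+1$ pieces. On a finite set, their jumps can be replaced by steep ramps without changing any value. One hidden layer of $O(b)$ units with biases then computes each of them.

Set $S_{j,0}=0$ and
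$$S_{j,l}=\alpha_j+\sum_{i=2}^j\binom jib^{-i}\,S_{i,l-1}\circ\phi_{j,i}.$$
By induction, $|S_{j,l}(t)-t^j|\le(2^rb^{-2})^l$ on $[0,1]$. Also by induction, for $1\le l\le L$ the function $S_{j,l}$ is computed on any finite set by $l$ hidden layers of width $C_rb$. The value of $\alpha_j$ is carried through the later layers using $t=\sigma(t)-\sigma(-t)$.

On the standard simplex, linear forms with coefficients in $[0,1]$ take values in $[0,1]$, and their $j$th powers span the homogeneous polynomials of degree $j$. Fix a basis of the polynomials of degree at most $r$ made of affine functions and such powers. Replace each $j$th power by $S_{j,L}$. Equivalence of norms gives the stated relative error. An affine change of variables gives it on every $\Delta$.

It remains to remove the biases and to enforce the support. Replace first-layer biases by weights on $x^{(d)}$. Replace later biases by weights on a unit that carries $\sigma(x^{(d)})$. By homogeneity, the network now computes $G^\sharp$ at the given points of the cone over $\Delta\times\{1\}$.

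This cone is $\{\beta_0\ge0,\dots,\beta_n\ge0\}$ for some linear forms $\beta_i$. Compute $\pi(x)=\sum_i\sigma(-\beta_i(x))$ in the first layer and carry it forward. Subtract a large multiple of $\pi$ from every preactivation of layer $L\ge2$. This changes nothing in the cone, and it makes the output zero at any given finite set of points outside it. ■

Call $F=\sum_cG_c^\sharp$ *polyhedral* if the sum runs over the $2d$ charts and each $G_c$ is continuous, compactly supported, and piecewise affine on finitely many simplices. We regard the decomposition as part of $F$. For $0<w\le1$, define
$$A_{i,w}G(z)=\frac1{2w}\int_{-w}^wG(z+te_i)\,dt,\qquad B_w=\prod_{i=1}^nA_{i,w}^d,\qquad F_w=\sum_c(B_wG_c)^\sharp.$$

**Lemma 6** *Polyhedral functions are dense in $L_2(\mu)$, and the functions $F_w$ are dense in $\mathcal H$. For each polyhedral $F$ there are $C_F,m_F$ such that, for all $0<w\le1$,*
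$$\|F_w-F\|^2\le C_Fw^3,\qquad\|F_w\|_{\mathcal H}^2\le C_Fw^{3-d}.\tag{13}$$
*For $m\ge m_F$ there is also a deterministic $m$-realizable $f$ with*
$$\|f-F_w\|^2\le C_Fw^3m^{-4L},\qquad\mathbb E\hat{\mathcal R}(f-F_w)\le C_Fw^3\omega^{-d}.\tag{14}$$
*In particular, if $w\le\omega$, then*
$$\|f-F\|^2\le C_Fw^3,\qquad\mathbb E\hat{\mathcal R}(f)\le C_Fw^{3-d}.\tag{15}$$

**Proof** Smooth functions are dense in both spaces. A partition of unity reduces the density claims to a single $G\in C_c^\infty(\mathbb R^n)$. Its piecewise affine interpolants converge to it in $L_2$, with supports in a fixed cube. Moreover, $B_wG\to G$ in $H^s$ as $w\to0$. For fixed $w$, the operator $B_w$ is bounded from $L_2$ to $H^s$, since its multiplier $\prod_i(\sin(w\xi_i)/(w\xi_i))^d$ is $O((1+|\xi|)^{-d})$. Both density claims follow.

Now let $G=G_c$. The operator $B_w$ preserves affine functions, so $B_wG=G$ outside a $Cw$-neighborhood of the faces of the simplices. This neighborhood has volume at most $C_Fw$. On it, the Lipschitz property of $G$ gives
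$$|B_wG-G|\le C_Fw,\qquad|\partial^\alpha B_wG|\le C_Fw^{1-|\alpha|}\quad(2\le|\alpha|\le d).$$
For the second bound, place one derivative on $G$ and use that $\partial_iA_{i,w}$ has norm at most $1/w$ on $L_\infty$. Thus $\|B_wG\|_{H^j}^2\le C_Fw^{3-2j}$ for integers $2\le j\le d$. Interpolation at $s=d/2$ completes (13).

We next show that the number of polynomial pieces of $B_wG$ is bounded independently of $w$. Suppose a function is polynomial on each cell of an arrangement of $J$ hyperplanes. The times at which $z+te_i$ crosses the hyperplanes not parallel to $e_i$ are affine functions of $z$. Form a new arrangement from the parallel hyperplanes and from the equalities among these times and $\pm w$. It has at most $J+(J+2)^2$ hyperplanes. On each new cell, the segment of integration meets the same old cells in the same order. Hence $A_{i,w}$ produces a polynomial there, of degree at most one higher.

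Iterate this $nd$ times and triangulate. Almost everywhere, $B_wG-G$ is then a sum of at most $C_F$ polynomials of degree at most $nd+1$, restricted to simplices with disjoint interiors.

Apply Lemma 5 to these pieces and to the affine pieces of each $G_c$, with $b=\lfloor m/C_F'\rfloor$ for a sufficiently large $C_F'$. The sum $f$ is $m$-realizable, and
$$\|f-F_w\|^2\le C_Fm^{-4L}\sum_c\|B_wG_c-G_c\|_{L_2}^2\le C_Fm^{-4L}w^3.$$
Lemma 1 and the identity $\omega^d=h^dm^{4L}$ complete (14). The triangle inequality and $\hat{\mathcal R}(F_w)\le\|F_w\|_{\mathcal H}^2$ give (15). ■

**Proof of the lower bound in Theorem 1** Fix a nonzero polyhedral $F$ supported in a hemisphere. Its $L_2(\mu)$ distance $\rho$ from the linear functions is positive. Let $m_0=m_F$, and take $f$ from Lemma 6 with $w=w_0\min(1,\omega)$.

Choose $w_0=w_0(\delta)\le1$ small. By (15) and Markov's inequality, with probability at least $1-\delta/2$,
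$$\|f-F\|_N\le\rho/4,\qquad\hat{\mathcal R}(f)\le C_\delta\min(1,\omega)^{3-d}.$$
By the law of large numbers, $\min_\ell\|F-\ell\|_N\ge\rho/2$ with probability tending to one. On the intersection of these events, $\Gamma_{N,m}\ge(\rho/4)^2C_\delta^{-1}\min(1,\omega)^{d-3}$. ■

### 2.3. Limits of the Trained Network

**Lemma 7** *If $m=o(\sqrt N/\log N)$ and $B=o(\sqrt N)$, then uniformly over $f\in\mathcal F_m$ and $\|g\|_{\mathcal H}\le B$,*
$$\int\min(|f-g|,1)\,d\mu\le\|f-g\|_N+o_P(1).$$

**Proof** By symmetrization, it suffices to show that the Rademacher complexity of the functions $\min(|f-g|,1)$ tends to zero. Since $\|g\|_\infty\le N-1$, replacing $f$ by $[f]$ changes them by at most $N^{-2}$.

Fix the sample and one pattern of $[f]$. By the contraction inequality, the supremum over $g$ of the Rademacher average has mean at most $CB/\sqrt N$. By the bounded differences inequality, it is sub-Gaussian about its mean with variance proxy $1/N$. Maximizing over the at most $e^V$ patterns bounds the complexity by $C(B+\sqrt V)/\sqrt N$, which tends to zero. ■

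**Proof of Theorem 2(a)** We have $\mathcal L(\hat f)\le\mathcal L(0)+o_P(1)=O_P(1)$. By (2), there is a linear $\hat\ell$ with $\|\hat f-\hat\ell\|_N=o_P(1)$. Its coefficients are $O_P(1)$, because $\|\hat f\|_N=O_P(1)$ and $N^{-1}\sum_ix_ix_i^\top\to\mathbf I/d$.

Put $\alpha=\hat\ell(\mathbf X)/(N\lambda_1)$. Linear functions are eigenfunctions with eigenvalue $\lambda_1$, so $N^{-2}\sum_{i,j}\Theta(x_i,x_j)x_ix_j^\top\to\lambda_1\mathbf I/d$ in probability. Therefore
$$\hat{\mathcal R}(\hat f)\ge2\alpha^\top\hat f(\mathbf X)-\alpha^\top\Theta(\mathbf X,\mathbf X)\alpha=\|\hat\ell\|^2/\lambda_1+o_P(1).$$
It follows that $\mathcal L(\hat f)\ge J_{\rm lin}(\hat\ell)-o_P(1)$, where
$$J_{\rm lin}(\ell)=\mathbb E(\ell(x)-y)^2+\zeta_0\|\ell\|^2/\lambda_1.$$

The minimizer of this quadratic over linear functions is $\ell^*$, and $J_{\rm lin}(\ell)-J_{\rm lin}(\ell^*)\ge\|\ell-\ell^*\|^2$. Also, $\ell^*\in\mathcal F_2$ and $\hat{\mathcal R}(\ell^*)\le\|\ell^*\|_{\mathcal H}^2=\|\ell^*\|^2/\lambda_1$. Hence $\mathcal L(\hat f)\le J_{\rm lin}(\ell^*)+o_P(1)$.

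The two bounds give $\|\hat\ell-\ell^*\|=o_P(1)$, and so $\|\hat f-\ell^*\|_N=o_P(1)$. Lemma 7 applies because $m=o(N^{1/6})$. ■

**Proof of Theorem 2(b)** For $t\ge0$, let
$$J(t)=\inf_{g\in\mathcal H}\big\{\mathbb E(g(x)-y)^2+t\|g\|_{\mathcal H}^2\big\},$$
and let $g_\zeta$ attain $J(\zeta)$. The empirical objective $\hat J(g)=N^{-1}\sum_i(g(x_i)-y_i)^2+\zeta\|g\|_{\mathcal H}^2$ has minimizer $f_\infty$ and minimum $\mathcal L(f_\infty)$.

The gradient $\nabla\hat J(g_\zeta)$ is an average of independent centered elements of $\mathcal H$. Its second moment is at most $C\mathbb Ey^2/N$, since $\mathbb E(g_\zeta(x)-y)^2\le\mathbb Ey^2$. Strong convexity gives
$$\mathcal L(f_\infty)\ge\hat J(g_\zeta)-\frac{\|\nabla\hat J(g_\zeta)\|_{\mathcal H}^2}{4\zeta},\qquad\|f_\infty-g_\zeta\|_{\mathcal H}\le\frac{\|\nabla\hat J(g_\zeta)\|_{\mathcal H}}{2\zeta}.\tag{16}$$
The function $J$ is nondecreasing and concave, and $N\zeta\to\infty$. Hence
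$$\liminf\mathbb E\mathcal L(f_\infty)\ge J(\zeta_0).$$

We claim that $\limsup\mathbb E\inf_{\mathcal F_m}\mathcal L\le J(\zeta_0)$.

Suppose first that $\zeta_0>0$, so that $\omega\to\infty$. Fix $F$ and $w$, and use the competitor $f$ from Lemma 6. By (14),
$$\limsup\mathbb E\mathcal L(f)\le\mathbb E(F_w(x)-y)^2+\zeta_0\|F_w\|_{\mathcal H}^2.$$
Density in $\mathcal H$ proves the claim.

Suppose next that $\zeta_0=0$. Fix $F$ and take $w=\min(\omega,\zeta^{1/d})\to0$. Then $\zeta w^{3-d}=\max(\zeta\omega^{3-d},\zeta^{3/d})\to0$. By (15), $\mathbb E\mathcal L(f)\to\mathbb E(F(x)-y)^2$. Density in $L_2(\mu)$ proves the claim.

The nonnegative variable $\inf_{\mathcal F_m}\mathcal L-\mathcal L(f_\infty)$ therefore has mean tending to zero. By (1), $\|\hat f-f_\infty\|_N=o_P(1)$. Finally, $\|f_\infty\|_{\mathcal H}^2\le\mathcal L(0)/\zeta$. Lemma 7 with $B^2=(\mathbb Ey^2+1)/\zeta=o(N)$ gives the statement at test points. ■

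**Proof of Proposition 3** If the gradient in the output layer vanishes, the convex quadratic $t\mapsto\mathcal L(tf)$ is minimized at $t=1$. Thus $\mathcal L(f)\le\mathcal L(0)$.

Now suppose $\mathcal L(f_N)\le\mathcal L(0)$. By (2), $f_N$ is within $o_P(1)$, in $\|\cdot\|_N$, of a linear function with $O_P(1)$ coefficients. Since $\mathbb E[yx]=0$, expanding the assumed inequality gives
$$\|f_N\|_N^2\le\frac2N\sum_if_N(x_i)y_i=o_P(1).$$
Lemma 7 gives convergence to zero at test points.

The target is a spherical harmonic of degree two, so $g_\zeta=\frac{\lambda_2}{\lambda_2+\zeta}x^{(1)}x^{(2)}$. By (16) and (3), $\|f_\infty-g_\zeta\|_\infty=O_P(N^{-1/2})$. ■
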